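# Deep learning with Lipschitz losses under a local excess risk condition: exact minimax rates and the limits of sparse penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kengne and Wade recently stated convergence rates for sparse-penalized deep neural networks under two conditions: the loss is Lipschitz, and the excess risk is locally bounded by the $\kappa$-th power of the distance to the target. We determine what these conditions allow. On a Hölder or composition Hölder class with entropy exponent $p\neq2$, the minimax excess risk for the worst loss has exact order $n^{-1/2}\vee n^{-\kappa/(2\kappa-2+p)}$. The earlier rates can therefore be improved in one region of parameters, and are unattainable in another. At $p=2$, convexity of the loss matters: the worst-case rate is $\sqrt{\log n/n}$ for convex losses and $\log n/\sqrt n$ for general ones. The convex bound follows from an entropy integral smaller than Dudley's. Finally, the best exponent of the sparse-penalized estimator is $\kappa/(2\kappa+p)$, which is never minimax. A multiscale version of the penalty attains the minimax rate adaptively, up to logarithms, from exponentially strongly mixing observations.

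## 1 Introduction

For regression with the squared loss, sparse deep neural network (DNN) estimators are minimax optimal up to logarithms, both with independent data [16, 13] and with time series [9]. Kengne and Wade [6] proposed to treat all Lipschitz losses at once, through an exponent $\kappa$ that describes the excess risk near the target. This exponent reappears in [7]. The lower bounds in [6] concern particular error laws and the logistic loss, so they leave open the optimal rate in the general framework.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations of a stationary process in $[0,1]^d\times\mathbb R$, and let $\ell$ be a loss. Set
$$R(h)=\mathbb E\,\ell(h(X_1),Y_1),\qquad \widehat R_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i),\qquad \mathcal E(h)=R(h)-R(h^*),$$
where the target $h^*$ minimizes $R$ over all measurable functions. Suppose that $\ell$ is Lipschitz and that $\mathcal E(h)\lesssim\|h-h^*\|_\kappa^\kappa$ near $h^*$. Under exponential strong mixing, Corollaries 4.3 and 4.5 of [6] state the following rates, up to logarithms, for the sparse-penalized DNN (SPDNN) estimator:
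$$n^{-\kappa/(\kappa+p)}\ \text{ on Hölder balls},\qquad n^{-(\kappa\wedge2)/(2+p)}\ \text{ on composition classes}.\tag{1.1}$$
Here $p$ is the entropy exponent of the class, equal to $d/s$ for an $s$-Hölder ball.

Some neighbouring cases are classical. For $\kappa=1$ the local condition is void, and $\min(1/2,1/p)$ is the usual exponent of uniform deviations [5]. For the squared loss, the exponent is $2/(2+p)$ when the target belongs to the class, and it can be worse otherwise [15]. Fast rates for Lipschitz losses are known under a Bernstein condition [1], which bounds the excess risk from below. The condition of [6] bounds it from above. We are not aware of earlier minimax results under this condition for general $\kappa$.

Our contributions are the following.

1. **The exact minimax rate.** For $p\ne2$ and independent data, the rate is
$$\psi_n=n^{-1/2}\vee n^{-\kappa/(2\kappa-2+p)},\tag{1.2}$$
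with no logarithmic factor. The absolute loss is a worst case, and so is the Huber loss when $\kappa=2$.

2. **A separation between convex and nonconvex losses.** Let $H$ be the metric entropy of the class.
   - For convex losses, Dudley's integral $\int\sqrt{H(u)}\,du$ can be replaced by $(\int uH(u)\,du)^{1/2}$.
   - At $p=2$, the two integrals give $\log n/\sqrt n$ and $\sqrt{\log n/n}$. We exhibit one composition class on which both rates are exact, the first for a nonconvex loss and the second for the absolute loss.

3. **The limits of sparse penalization, and a remedy.**
   - The best exponent of the SPDNN estimator is $\kappa/(2\kappa+p)$.
   - With the tuning of [6] and $p\ge2$, its worst-case risk has no polynomial decay, even for the Huber loss with bounded symmetric errors.
   - A multiscale penalty attains (1.2) up to logarithms, without knowledge of $\kappa$ or of the composition structure.

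Several tools are borrowed. We use Assouad's method [17], minimization over finite sieves [3], and chaining with code lengths in the spirit of [2]. The estimator for convex losses combines defensive forecasting [18] with the product update of [4]. The nonconvex example uses a tree of signs, as do lower bounds in online learning. Storing $m^2$ values in two layers of width $O(m)$ is a known device [19].

Section 2 gives the notations and assumptions, and Section 3 the networks and estimators. Section 4 contains the minimax results, and Section 5 the results on penalized networks. All proofs are in Section 6.

## 2 Notations and assumptions

Throughout, $\mathcal X=[0,1]^d$ and $\|\cdot\|_\infty$ is the sup-norm on $\mathcal X$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend neither on $n$ nor on the particular law of the data. Asymptotic statements are for sufficiently large $n$. For a class $\mathcal G$, $H(u)$ is the logarithm of the least cardinality of a sup-norm $u$-net of $\mathcal G$ contained in $\mathcal G$.

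We write $\mathcal C^\beta(D,\mathcal K)$ for the Hölder ball of radius $\mathcal K$. As in [16], for integer $\beta$ the derivatives of order $\beta-1$ are Lipschitz. The composition class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mathcal K)$ of [16] consists of the functions $g_q\circ\dots\circ g_0$ on $\mathcal X$. Here $g_i$ maps a cube in $[-\mathcal K,\mathcal K]^{d_i}$ to a cube in $[-\mathcal K,\mathcal K]^{d_{i+1}}$, with $d_0=d$ and $d_{q+1}=1$. Each component of $g_i$ depends on at most $t_i$ coordinates and has $\beta_i$-Hölder norm at most $\mathcal K$. Set
$$\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad p=\max_{0\le i\le q}t_i/\beta_i^*.$$
Hölder balls correspond to $q=0$. As in the lower bounds of [6, 16], we assume that $t_i\le\min(d_0,\dots,d_i)$ and that $\mathcal K$ is sufficiently large. Unless stated otherwise, $\mathcal G$ denotes such a class. We use two known facts.

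- **(F1)** $H(u)\le Cu^{-p}$ for $0<u\le\mathcal K$. Indeed, extend the components to a fixed cube and cover them by the Kolmogorov–Tikhomirov theorem [8]. By [16, Lemma 3], changing $g_i$ by $\varepsilon\le1$ changes the composition by at most $C\varepsilon^{\beta_i^*/\beta_i}$.
- **(F2)** Let $i$ attain the maximum defining $p$, and let $D=m^{t_i}$ for an integer $m\ge1$. There are points $x_1,\dots,x_D$ and a height $b=cD^{-1/p}\le1$ such that, for every $\omega\in\{0,1\}^D$, some $h\in\mathcal G$ satisfies $h(x_k)=\omega_kb$ for all $k$. This is the bump construction in the proof of [16, Theorem 3].

We keep the numbering of the assumptions in [6]. Its assumptions (A0) and (A1) hold because we use the cube and the ReLU activation.

- **(A2)** The loss is nonnegative and measurable, and $v\mapsto\ell(v,y)$ is $1$-Lipschitz for every $y$.
- **(A3)** The process is stationary, with strong mixing coefficients $\alpha(j)\le\bar\alpha\exp(-cj^\gamma)$.
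- **(A4)** For fixed $\kappa\ge1$ and $K_0,\varepsilon_0>0$, we have $\mathcal E(h)\le K_0\int|h-h^*|^\kappa\,dP_X$ whenever $\|h-h^*\|_\infty\le\varepsilon_0$.

Let $\mathcal P(\ell,\mathcal G)$ be the set of laws of $(X,Y)$ with $R(0)<\infty$ that have a target $h^*\in\mathcal G$ satisfying (A4). For independent observations, the minimax excess risk is
$$\mathcal R_n(\ell,\mathcal G)=\inf_{\widehat h}\ \sup_{P\in\mathcal P(\ell,\mathcal G)}\mathbb E\,\mathcal E(\widehat h).$$
Independent sequences satisfy (A3), so lower bounds on $\mathcal R_n$ also hold under (A3). The losses in our lower bounds are Lipschitz in both arguments.

We call $(\ell,\kappa)$ a *standard pair* in either of two cases:

- $\ell(v,y)=|v-y|$ and $\kappa\ge1$ is arbitrary;
- $\ell$ is the Huber loss with parameter $1$ and $\kappa=2$.

Assumption (A3) is used only through the following inequality, valid for bounded $g$ and $z>0$:
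$$\mathbb P\Big(\mathbb E g(X_1,Y_1)-\frac1n\sum_{i=1}^ng(X_i,Y_i)>C_1\sup|g|\sqrt{z/n_e}\Big)\le C_1e^{-z}.\tag{2.1}$$
It holds with $n_e=n$ for independent data, by Hoeffding's inequality. It holds with $n_e=n/\log^2n$ when $\gamma\ge1$ [10, Theorem 1], and with $n_e\asymp n^{\gamma/(\gamma+1)}$ for any $\gamma>0$ [11, Theorem 4.3]. The constant $C_1$ depends only on the constants in (A3).

## 3 Deep neural networks

Let $\sigma(x)=\max(x,0)$. The class $\mathcal H(L,N,B,F)$ consists of the ReLU networks $h$ with at most $L$ hidden layers, width at most $N$, parameter vector $\theta(h)$ with entries bounded by $B$, and $\|h\|_\infty\le F$. We always take $N\ge d$, $B\ge1$, and a fixed $F\ge1$.

Let $\pi$ be nondecreasing, with $\pi(0)=0$ and $\pi=1$ on $(\tau,\infty)$. As in [6], the threshold satisfies
$$\tau\le\tau_0:=\big[16n(L+1)((N+1)B)^{L+1}\big]^{-1}.$$
Put $\Pi(h)=\sum_k\pi(|\theta_k(h)|)$, and let $S(h)$ count the parameters with $|\theta_k(h)|>\tau$. Then $S(h)\le\Pi(h)\le\|\theta(h)\|_0$. For $\lambda>0$, the SPDNN estimator is
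$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H(L,N,B,F)}\big[\widehat R_n(h)+\lambda\Pi(h)\big].\tag{3.1}$$

Our *multiscale estimator* $\widetilde h_n$ is a sum of parallel networks with decreasing amplitudes. With $M=\lceil\log_2n\rceil$, it is the sum $h_0+\dots+h_M$ for a minimizer of
$$\widehat R_n\Big(\sum_{j=0}^Mh_j\Big)+\mu\sum_{j=0}^M2^{-j}\sqrt{\Pi(h_j)},\qquad h_j\in\mathcal H(L,N,B,F2^{-j}).\tag{3.2}$$
We assume that minimizers exist. The results hold for every measurable choice of them.

Set $\Lambda=(L+1)\log(nLNB)$. We use two more known facts.

- **(F3)** For $0<\varepsilon\le1/2$, each $h\in\mathcal G$ is within $\varepsilon$ in sup-norm of a network with depth at most $C\log(1/\varepsilon)$, width at most $C\varepsilon^{-p}$, and at most $C\varepsilon^{-p}\log(1/\varepsilon)$ nonzero parameters, all bounded by $1$ [16, proof of Theorem 1].
- **(F4)** For each integer $S\ge0$, the networks with $S(h)\le S$ lie within $1/n$ of a set of at most $e^{C(S+1)\Lambda}$ functions. To see this, delete the parameters of modulus at most $\tau$ and round the others towards zero to multiples of $\tau_0$. This changes the function by at most $\tau_0(L+1)((N+1)B)^{L+1}$ [14, Section 2.1].

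## 4 Minimax excess risk in the general framework

### 4.1 Hölder and composition Hölder classes

The first theorem gives the exact rate away from $p=2$.

**Theorem 4.1.**

1. *For every standard pair, $\mathcal R_n(\ell,\mathcal G)\gtrsim\psi_n$.*
2. *Under (A2) and (A3), there is an estimator whose expected excess risk, uniformly over marginal laws in $\mathcal P(\ell,\mathcal G)$, is $O(\psi_{n_e})$ if $p\ne2$ and $O(\log n/\sqrt{n_e})$ if $p=2$.*

*In particular, for $p\neq2$ and every standard pair, $\mathcal R_n(\ell,\mathcal G)\asymp\psi_n$. No loss satisfying (A2) has a slower rate.*

**Remark 4.2.** Comparing the exponents in (1.1) and (1.2) gives the following picture.

| Rate in (1.1) | Attained by no estimator | Minimax exponent | Improvable by a power of $n$ |
|---|---|---|---|
| Hölder | $\kappa>p\wedge2$ | $\kappa=p\wedge2$ | $\kappa<p\wedge2$ |
| Composition | $p<2(\kappa\wedge2)-2$ | $p=2(\kappa\wedge2)-2$, or $\kappa=2\le p$ | all other cases |

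We read (1.1) uniformly over the laws that satisfy the assumptions with fixed constants, which is what its proof would give.

The first column reflects a gap in that proof. Step 1 of the proof of [6, Theorem 4.1] uses $\mathbb Eg^2\le C\,\mathbb Eg$ for the excess loss $g$. Since $g$ takes both signs, this is a Bernstein condition, and it does not follow from (A2)–(A4). It does hold for the Huber loss with standard Gaussian or Laplace errors, and for the logistic loss with bounded predictors. Our results therefore do not contradict those applications in [6].

### 4.2 An entropy bound for convex losses

The next theorem applies to any bounded class. Its proof uses both the convexity of the loss and the fact that $h^*$ minimizes the risk among all functions.

**Theorem 4.3.** *Let $\mathcal G$ be any class of measurable functions bounded by $\mathcal K$. Let $\ell$ satisfy (A2) and be convex in its first argument. For $0<\varepsilon\le\mathcal K\wedge(\varepsilon_0/8)$,*
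$$\mathcal R_n(\ell,\mathcal G)\le K_0(8\varepsilon)^\kappa+\frac C{\sqrt n}\Big(\mathcal K^2+\int_{\varepsilon/2}^{\mathcal K}uH(u)\,du\Big)^{1/2},$$
*where $C$ is an absolute constant.*

Chaining gives the $\ell_1$-norm of the sequence $(2^{-j}\sqrt{H(2^{-j})})_j$, whereas Theorem 4.3 gives its $\ell_2$-norm. Lemma 6.2 below is a lower bound of the same form.

### 4.3 The critical exponent

Let $\mathcal G_0=\mathcal G(1,(2,2,1),(1,2),(\frac12,1),\mathcal K)$. This class has $p=2$. It contains the functions $g_1(g(x_1),x_2)$ with $g$ of smoothness $1/2$ and $g_1$ Lipschitz.

**Theorem 4.4.** *Let $\kappa\ge1$ and $p=2$.*

1. *Every convex loss satisfying (A2) has $\mathcal R_n(\ell,\mathcal G)\lesssim\sqrt{\log n/n}$. For every standard pair,*
$$\mathcal R_n(\ell,\mathcal G_0)\asymp\sqrt{\frac{\log n}n}.$$
2. *There is a bounded Lipschitz loss $\ell_*$, not depending on $n$, such that*
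$$\mathcal R_n(\ell_*,\mathcal G)\asymp\frac{\log n}{\sqrt n}$$
*for $\mathcal G=\mathcal G_0$, and for $\mathcal G=\mathcal C^{d/2}(\mathcal X,\mathcal K)$ with $d$ odd.*

Thus neither upper bound can be improved over the family of critical classes. We do not determine the logarithmic factor for each individual critical class. In particular, convex losses on $\mathcal C^{d/2}$, and general losses for even $d$, are not settled here. For $\gamma<1$, we do not claim that the effective sample size in (2.1) is optimal.

## 5 Sparse-penalized and multiscale estimators

### 5.1 Oracle inequalities and excess risk bounds

The following inequalities require no Bernstein condition.

**Theorem 5.1.** *Assume (A2) and (A3).*

1. *The SPDNN estimator satisfies*
$$\mathbb E\Big[\mathcal E(\widehat h_n)+\frac\lambda2S(\widehat h_n)\Big]\le\inf_{h\in\mathcal H(L,N,B,F)}\big[\mathcal E(h)+\lambda\Pi(h)\big]+\frac{C\Lambda}{n_e\lambda}+C\sqrt{\frac\Lambda{n_e}}.\tag{5.1}$$
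2. *Let $\mu=C_0F\sqrt{\Lambda/n_e}$, where $C_0$ is sufficiently large in terms of $C_1$. Then*
$$\mathbb E\,\mathcal E(\widetilde h_n)\le\inf_{h_0,\dots,h_M}\Big[\mathcal E\Big(\sum_jh_j\Big)+\mu\sum_j2^{-j}\sqrt{\Pi(h_j)}\Big]+C\mu,\tag{5.2}$$
*where the infimum is over the networks allowed in (3.2).*

Put $r_n=n^{-\kappa/(2\kappa+p)}$. For all $\kappa$ and $p$, this exceeds $\psi_n$ by a positive power of $n$.

**Corollary 5.2.** *Assume (A2), (A3) and $F\ge2\mathcal K$. The following bounds hold uniformly over marginal laws in $\mathcal P(\ell,\mathcal G)$.*

1. *Take $L=\lceil C\log n\rceil$ with $C$ large, $N=n$, $B=1$ and $\lambda=\log n/(n_er_{n_e})$. Then $\mathbb E\,\mathcal E(\widehat h_n)\lesssim r_{n_e}\log^2n$.*
2. *Take $L=\lceil\log^2n\rceil$, $N=n^2$, $B=2$ and $\mu$ as above. Then $\mathbb E\,\mathcal E(\widetilde h_n)\lesssim\psi_{n_e}\log^3n$.*

The tuning in part 2 does not involve $\kappa$, $q$, $\mathbf t$ or $\boldsymbol\beta$. For $\gamma\ge1$, the multiscale estimator is therefore adaptive and minimax optimal up to logarithms.

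### 5.2 Lower bounds for the SPDNN estimator

The term of order $1/(n\lambda)$ in (5.1) is absent from the oracle inequalities of [6]. The next theorem shows that it is necessary.

**Theorem 5.3.** *Consider a standard pair and independent observations. Let $12\le L\lesssim\log n$, let $N$ and $B$ grow at most polynomially, and let $\lambda=\lambda_n>0$ be any deterministic sequence.*

1. *Put $\varrho_n=\min\{1,\ N/\sqrt n,\ 1/(n\lambda)\}$ and suppose that $\sqrt n\varrho_n\to\infty$. For every large $n$, there is a law in $\mathcal P(\ell,\mathcal G)$ for which $\mathbb E\,\mathcal E(\widehat h_n)\gtrsim\varrho_n$. Under this law, $h^*=0$ and $Y$ is bounded, symmetric and independent of $X$.*
2. *With no condition on $\varrho_n$,*
$$\sup_{P\in\mathcal P(\ell,\mathcal G)}\mathbb E\,\mathcal E(\widehat h_n)\gtrsim\frac{r_n}{\log^2n}.$$

With Corollary 5.2, this shows that $\kappa/(2\kappa+p)$ is exactly the best exponent of the SPDNN estimator over these architectures and tunings.

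**Example 5.4 (Huber regression with symmetric errors).** Corollary 4.5 of [6] takes $N\asymp n^{p/(2+p)}$ and $\lambda\asymp(\log n)^{\nu_3}/n$. If $p\ge2$, then $\varrho_n\asymp(\log n)^{-\nu_3}$. The worst-case excess risk of that estimator over bounded symmetric errors thus has no polynomial decay, even for the zero target. The multiscale estimator attains $n^{-2/(2+p)}$ up to logarithms.

## 6 Proofs of the main results

We begin with three lemmas. Throughout, $Z$ is a symmetric random variable with $\mathbb P(|Z|\le z)=z^{\kappa-1}$ for $0<z\le1$. In particular, $Z=0$ if $\kappa=1$.

**Lemma 6.1.** *For a standard pair, there are constants $c_0\in(0,1/12]$ and $c_1>0$ with the following property. If $0<b\le1$ and $0<\delta\le c_0b^{\kappa-1}$, there are laws $Q_0,Q_1$ such that the functions*
$$e_\omega(v)=\int[\ell(v,y)-\ell(\omega b,y)]\,dQ_\omega(y),\qquad\omega\in\{0,1\},$$
*are nonnegative and satisfy:*

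- *(a) $e_\omega(v)\le K_0|v-\omega b|^\kappa$ when $|v-\omega b|\le\varepsilon_0\vee1$;*
- *(b) $e_\omega(v)\ge c_1\delta b$ when $|v-\omega b|\ge b/4$;*
- *(c) $\mathrm{KL}(Q_0,Q_1)\le16\delta^2$.*

*Proof.* Set $A=\varepsilon_0+3$ and $c_0=\min\{1/12,\ K_0/(3\cdot2^\kappa)\}$.

For the absolute loss, $Q_0$ gives weight $2\delta$ to each of the laws of $bZ/2$ and $b+bZ/2$. It has atoms of mass $1/2-\delta$ at $-A$ and $1/2-3\delta$ at $A$. The law $Q_1$ exchanges these two masses.

Almost everywhere, $e_\omega'(v)=2Q_\omega((-\infty,v])-1$, which has the sign of $z=v-\omega b$. Its modulus equals $2\delta(2|z|/b)^{\kappa-1}$ for $0<|z|<b/2$, and is at most $6\delta$ for $|v|<A$. Hence $e_\omega(v)\le6\delta(2/b)^{\kappa-1}|z|^\kappa$ for $|v|<A$, which gives (a). Integrating up to $|z|=b/4$ gives (b) with $c_1=2^{-\kappa}/\kappa$.

For the Huber loss, take
$$Q_\omega(\{b/2\})=\frac\delta b,\qquad Q_\omega(\{\pm A\})=\frac{1-\delta/b}2\pm(2\omega-1)\frac\delta4.$$
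Then $e_\omega$ is convex and $e_\omega'(\omega b)=0$. On $[1-A,A-1]$, its second derivative is $(\delta/b)\mathbf 1\{|v-b/2|<1\}$. This gives (a), and (b) with $c_1=1/32$.

In both cases, the two laws differ by exchanging two masses that are at least $1/4$ and at most $2\delta$ apart. Thus $\mathrm{KL}(Q_0,Q_1)\le2\delta\log(1+8\delta)\le16\delta^2$. ∎

**Lemma 6.2.** *Let $x_1,\dots,x_D\in\mathcal X$ and $b_1,\dots,b_D\in(0,1]$. Suppose that for every $\omega\in\{0,1\}^D$, some $h\in\mathcal G$ satisfies $h(x_k)=\omega_kb_k$ for all $k$. Then, for a standard pair,*
$$\mathcal R_n(\ell,\mathcal G)\ge c\min\Big\{\min_kb_k^\kappa,\ \Big(\frac1n\sum_kb_k^2\Big)^{1/2}\Big\}.$$

*Proof.* Let $r$ denote the minimum. Put $V=\sum_kb_k^2$ and $\delta_k=c_0r/b_k$, so that $\delta_k\le c_0b_k^{\kappa-1}$. Under $P_\omega$, let $X=x_k$ with probability $b_k^2/V$. Given $X=x_k$, let $Y$ have the law $Q_{\omega_k}$ of Lemma 6.1 with parameters $(b_k,\delta_k)$.

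By (a), $P_\omega\in\mathcal P(\ell,\mathcal G)$. By (b), under $P_\omega$,
$$\mathcal E(h)\ge c_0c_1r\sum_k\frac{b_k^2}V\,\mathbf 1\{|h(x_k)-\omega_kb_k|\ge b_k/4\}.$$
Let $\omega$ and $\omega'$ differ only at $k$. By (c), the divergence between the two sample laws is at most $16n(b_k^2/V)\delta_k^2\le1/9$. By Pinsker's inequality, their total variation distance is less than $1/4$.

For any estimator, the events $\{|\widehat h(x_k)|\ge b_k/4\}$ and $\{|\widehat h(x_k)-b_k|\ge b_k/4\}$ cover the sample space. The two error probabilities at $x_k$ therefore sum to at least $3/4$. Averaging over $\omega$ gives the lower bound $3c_0c_1r/8$. ∎

Define the centered process $U_n(h)=(R-\widehat R_n)(h)-(R-\widehat R_n)(0)$.

**Lemma 6.3.** *Assume (A2) and (2.1). For $0\le j\le M$, let $\mathcal A_j$ be a countable set of functions bounded by $a_j=a_02^{-j}$. Let $\Gamma_j:\mathcal A_j\to(0,\infty)$ satisfy $\sum_fe^{-\Gamma_j(f)}\le1/2$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le Ca_0/\sqrt{n_e}$ such that, for all choices of $f_j\in\mathcal A_j$,*
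$$U_n\Big(\sum_jf_j\Big)\le2C_1\sum_ja_j\sqrt{\Gamma_j(f_j)/n_e}+\Delta.$$

*Proof.* The difference between the losses of $f_0+\dots+f_j$ and $f_0+\dots+f_{j-1}$ is bounded by $a_j$. Apply (2.1) to this difference, with $z=y+\sum_{i\le j}\Gamma_i(f_i)$ and $y>0$. Summed over $j$ and $(f_0,\dots,f_j)$, the failure probabilities total at most $C_1e^{-y}\sum_j2^{-j-1}\le C_1e^{-y}$.

Outside the failure event, telescoping and $\sum_{j\ge i}a_j\le2a_i$ give
$$U_n\Big(\sum_jf_j\Big)\le\frac{2C_1}{\sqrt{n_e}}\Big(a_0\sqrt y+\sum_ia_i\sqrt{\Gamma_i(f_i)}\Big).$$
Integrating this tail bound proves the lemma. ∎

### 6.1 Proof of Theorem 4.1

**Step 1: The lower bound.** Apply Lemma 6.2 to the points in (F2). The choice $D=1$ gives $\mathcal R_n\gtrsim n^{-1/2}$. For $D\asymp n^{p/(2\kappa-2+p)}$, both $b^\kappa$ and $b\sqrt{D/n}$ have order $n^{-\kappa/(2\kappa-2+p)}$.

**Step 2: The upper bound.** Let $a_j=3\mathcal K2^{-j}$ and $\varepsilon=\psi_{n_e}^{1/\kappa}$, and let $M$ be the first index with $a_M\le\varepsilon$. Let $\mathcal N_j$ be a minimal $(a_j/3)$-net of $\mathcal G$. Put $\mathcal A_0=\mathcal N_0$ and, for $j\ge1$,
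$$\mathcal A_j=\{f-f':f\in\mathcal N_j,\ f'\in\mathcal N_{j-1},\ \|f-f'\|_\infty\le a_j\}.$$
Let $\widehat h$ minimize $\widehat R_n$ over $\mathcal A_0+\dots+\mathcal A_M$. By telescoping the approximations of $h^*$, this set contains some $f$ with $\|f-h^*\|_\infty\le\varepsilon$.

We have $\mathcal E(\widehat h)\le\mathcal E(f)+U_n(\widehat h)-U_n(f)$ and $\mathbb EU_n(f)=0$. Use (A4), (F1), and Lemma 6.3 with $\Gamma_j=2H(a_j/3)+1$. They give
$$\mathbb E\,\mathcal E(\widehat h)\lesssim\varepsilon^\kappa+n_e^{-1/2}\sum_{j\le M}2^{j(p/2-1)}.\tag{6.1}$$
The sum is $O(1)$ for $p<2$, $O(\log n)$ for $p=2$, and $O(\varepsilon^{1-p/2})$ for $p>2$. In the last case, $n_e^{-1/2}\varepsilon^{1-p/2}=\psi_{n_e}$. ∎

### 6.2 Proof of Theorem 4.3

We may assume that the integral is finite. Let $u_j=\mathcal K2^{-j}$ for $j\ge0$, let $\mathcal N_j$ be a minimal $u_j$-net of $\mathcal G$, and put
$$\Gamma_j=H(u_j)+j+1,\qquad\eta^2=\frac1n\sum_{j:\,u_j\ge\varepsilon}u_j^2\Gamma_j.$$
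Since $H$ is nonincreasing, $n\eta^2\le2\mathcal K^2+\frac83\int_{\varepsilon/2}^{\mathcal K}uH(u)\,du$. From now on, sums over $j$ are restricted to indices with $u_j\ge\varepsilon\vee2\eta$. For these, $\eta_j:=\eta/u_j\le1/2$.

**Step 1: The estimator.** Let $\chi$ be the odd continuous function that vanishes on $[0,2]\cup[10,\infty)$, equals $1$ on $[3,9]$, and is linear on $[2,3]$ and $[9,10]$. For $f\in\mathcal N_j$, set
$$\chi_{j,f}(x,v)=\chi\big((v-f(x))/u_j\big).$$
Start from weights $W_{j,f,0}=1$. At time $i$, let $h_i(x)$ be the smallest zero in $[-\mathcal K,\mathcal K]$ of
$$v\longmapsto\sum_j\sum_{f\in\mathcal N_j}e^{-\Gamma_j}\eta_jW_{j,f,i-1}\,\chi_{j,f}(x,v).$$
This function is continuous, nonpositive at $-\mathcal K$ and nonnegative at $\mathcal K$, so such a zero exists.

Let $\zeta_i\in[-1,1]$ be the right derivative of $\ell(\cdot,Y_i)$ at $h_i(X_i)$. Update the weights by
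$$W_{j,f,i}=W_{j,f,i-1}\big[1+\eta_j\zeta_i\,\chi_{j,f}(X_i,h_i(X_i))\big].$$
The weights stay positive, and $h_i$ depends only on the first $i-1$ observations. The estimator is $\widehat h=n^{-1}\sum_ih_i$.

**Step 2: A deterministic inequality.** By the choice of $h_i$, the sum $\sum_{j,f}e^{-\Gamma_j}W_{j,f,i}$ does not depend on $i$. It starts at a value at most $1$, so $W_{j,f,n}\le e^{\Gamma_j}$.

Choose $f_j\in\mathcal N_j$ within $u_j$ of $h^*$. Write $\chi_j=\chi_{j,f_j}$ and $\chi_{j,i}=\chi_j(X_i,h_i(X_i))$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$u_j\sum_i\zeta_i\chi_{j,i}\le\frac{u_j^2\Gamma_j}\eta+\eta\sum_i\chi_{j,i}^2.$$
If $\chi_j(x,v)\ne0$, then $u_j<|v-h^*(x)|<11u_j$, and $\chi_j(x,v)$ has the sign of $v-h^*(x)$. In particular, at most four of the numbers $\chi_j(x,v)$ are nonzero. Summing over $j$ gives
$$\sum_i\sum_ju_j\zeta_i\chi_{j,i}\le5n\eta.\tag{6.2}$$

**Step 3: The excess risk.** Let $R_x(v)=\mathbb E[\ell(v,Y)\mid X=x]$, with right derivative $R_x'$. For almost every $x$, this convex function is minimized at $h^*(x)$. Hence every product $R_x'(v)\chi_j(x,v)$ is nonnegative.

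Suppose that $|v|\le\mathcal K$ and $|v-h^*(x)|\ge8(\varepsilon\vee2\eta)$. Some retained index $k$ then satisfies $4u_k<|v-h^*(x)|\le8u_k$, so $|\chi_k(x,v)|=1$. By convexity,
$$R_x(v)-R_x(h^*(x))\le|R_x'(v)|\,|v-h^*(x)|\le8\sum_ju_jR_x'(v)\chi_j(x,v).$$
The set where $|h_i-h^*|<16\eta$ contributes at most $16\eta$ to $\mathcal E(h_i)$, by (A2). The set where $|h_i-h^*|<8\varepsilon$ contributes at most $K_0(8\varepsilon)^\kappa$. To see this, apply (A4) to the function equal to $h_i$ on that set and to $h^*$ elsewhere.

Given $X_i$ and the past, $\zeta_i$ has mean $R_{X_i}'(h_i(X_i))$. Therefore
$$\mathbb E\,\mathcal E(h_i)\le K_0(8\varepsilon)^\kappa+16\eta+8\,\mathbb E\sum_ju_j\zeta_i\chi_{j,i}.$$
Average over $i$, and use (6.2) and the convexity of $\mathcal E$. We obtain $\mathbb E\,\mathcal E(\widehat h)\le K_0(8\varepsilon)^\kappa+56\eta$. ∎

### 6.3 Proof of Theorem 4.4

The upper bounds follow from Theorem 4.3 with $\varepsilon=n^{-1/2}$ and (F1), and from Theorem 4.1. Both lower bounds use the elementary estimate
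$$\sum_{j\ge1}\min\{m^{-j/2},\,m^{j/2}z\}\le C\sqrt z\qquad(m\ge2,\ z>0),\tag{6.3}$$
where $C$ is absolute. It follows by splitting the sum at $m^j=1/z$.

**Part 1.** We show that $\mathcal G_0$ realizes arbitrary patterns at all scales simultaneously. Let $M=\lfloor\log_2n/(2\kappa)\rfloor$ and $u_j=2^{-j/2}$. Consider the points
$$x_{j,k}=(k2^{-j},u_j),\qquad1\le j\le M,\quad0<k<2^j,\quad k\text{ odd}.$$
Take a smooth $\chi_0$ supported in $(0.9,1.1)$ with $\chi_0(1)=1$, and set
$$g_1(z,y)=\sum_{j=1}^M\chi_0(y/u_j)\,u_j\sin^2(z/u_j).$$
The summands have disjoint supports, so $g_1$ and its gradient are bounded independently of $M$.

Given bits $\omega_{j,k}$, define
$$g(x)=\sum_{j,k}c_{j,k}\,(1-|2^jx-k|)_+,\qquad c_{j,k}\in[0,\pi u_j).$$
At $k2^{-j}$, the other hat functions of level $j$, and all those of higher levels, vanish. We can thus choose the coefficients level by level so that $\sin^2(g(k2^{-j})/u_j)=\omega_{j,k}$.

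The part of $g$ at level $j$ has sup-norm at most $\pi2^{-j/2}$ and Lipschitz constant at most $\pi2^{j/2}$. By (6.3), the $1/2$-Hölder norm of $g$ is bounded by an absolute constant. Hence $h(x)=g_1(g(x_1),x_2)$ belongs to $\mathcal G_0$, and $h(x_{j,k})=\omega_{j,k}u_j$.

The squared heights sum to $\sum_j2^{j-1}u_j^2=M/2$, and $u_M^\kappa\ge n^{-1/4}$. Lemma 6.2 gives $\mathcal R_n(\ell,\mathcal G_0)\gtrsim\sqrt{\log n/n}$.

**Part 2.** Let $\ell_*(\cdot,y)$, $y\in\mathbb N$, enumerate the $1$-Lipschitz piecewise linear functions from $\mathbb R$ to $[0,2]$ that have finitely many nodes, with rational nodes and rational values there. This loss is jointly Lipschitz on $\mathbb R\times\mathbb N$, and it extends to real $y$ by linear interpolation.

The class $\mathcal G_0$ contains $\mathcal C^{1/2}([0,1],1)$, viewed as functions of $x_1$. So it suffices to treat $\mathcal C^s(\mathcal X,\mathcal K)$ with $s=d/2$, $d$ odd, and any $\mathcal K>0$. The design will be uniform.

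**Step 1: A tree of possible values.** Let $m\ge4$ be a perfect square, to be chosen below, and put $u_j=m^{-js}$. Partition $\mathcal X$ into cubes of side $m^{-j}$, and let $I_j(x)$ be the one containing $x$. Its volume is $u_j^2$. Set
$$\varphi(x)=\prod_{l=1}^d\big(x_l(1-x_l)\big)^{d+1},\qquad b_j(x)=a\,\vartheta_ju_j\,\varphi(m^jx\bmod1),$$
where $a\in(0,1]$ is rational and $\vartheta_j\in[1/2,1]$. Let $M$ be the largest integer with $u_M^\kappa\ge n^{-1/4}$, so that $M\asymp\log n$.

Suppose that $w_j(x)\in\{-1,1\}$ is constant on each cube of level $j$. The derivatives of $w_jb_j$ of order $s-1/2$ are bounded by $Cam^{-j/2}$ and are $Cam^{j/2}$-Lipschitz. The bounds on lower derivatives are summable in $j$. By (6.3), for a small $a$ independent of $m$ and $M$,
$$\sum_{j\le M}w_jb_j\in\mathcal C^s(\mathcal X,\mathcal K).\tag{6.4}$$
For a word $w\in\{-1,1\}^j$, put $z_w(x)=\sum_{i\le j}w_ib_i(x)$.

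**Step 2: Separation at most levels.** For a rational $\eta\in(0,1)$, put $\epsilon_j=\eta au_j$. Call $j\le M$ *good at $x$* if the $2^j$ numbers $z_w(x)$, $|w|=j$, are pairwise at least $10\epsilon_j$ apart. Let $G(x)$ be the number of good levels.

Draw the $\vartheta_j$ independently and uniformly from $[1/2,1]$. A difference of two such numbers equals $2\sum_{l\le j}e_lb_l(x)$ for some nonzero $e\in\{-1,0,1\}^j$. Let $i$ be the first index with $e_i\ne0$, and condition on all $\vartheta_l$ with $l\ne i$. The probability that the difference has modulus less than $10\epsilon_j$ is at most
$$\min\Big\{1,\frac{20\eta u_j}{u_i\varphi(m^ix\bmod1)}\Big\}\le\Big(\frac{20\eta u_j}{u_i\varphi(m^ix\bmod1)}\Big)^\nu,\qquad\nu=\frac1{2d+2}.$$
We have $\int\varphi^{-\nu}=\pi^d$, and $2\cdot3^{j-i}$ vectors $e$ have first index $i$. For uniform $x$, the probability that $j$ is not good is thus at most
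$$2\pi^d(20\eta)^\nu\sum_{l\ge0}(3m^{-s\nu})^l.$$
Fix $\eta$ with $4\pi^d(20\eta)^\nu\le1/2$. Then fix $m$ so large that $m^{s\nu}\ge6$ and $\sum_{i>j}u_i\le\eta u_j/10$ for all $j\ge0$. The last probability is now at most $1/2$. We can therefore fix $\vartheta_1,\dots,\vartheta_M$ such that
$$\int G(x)\,dx\ge M/2.\tag{6.5}$$

**Step 3: The laws.** For $j$ good at $x$ and $|w|=j$, choose a trapezoid $T_{x,w}:\mathbb R\to[0,1]$ with rational nodes, measurably in $x$. We require that it be $(1/\epsilon_j)$-Lipschitz, equal $1$ within distance $\epsilon_j$ of $z_w(x)$, and vanish beyond distance $4\epsilon_j$.

Trapezoids of one level have disjoint supports. If $w'$ strictly extends $w$, the support of $T_{x,w'}$ lies within $a\sum_{i>j}u_i+4\epsilon_{j+1}\le\epsilon_j/2$ of $z_w(x)$. It is therefore inside the plateau of $T_{x,w}$. Consequently, at any $v$, at most one trapezoid has a nonzero slope, and the words with $T_{x,w}(v)\ne0$ lie on one branch of the tree.

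The unknown parameter is a family of signs $\omega_{I,w}$, indexed by the cubes $I$ of level $j\le M$ and the words $w$ of length $j-1$. Given $X=x$, draw independent signs $\zeta_w$ with means
$$\delta_j\,\omega_{I_j(x),w},\qquad\text{where }j=|w|+1\text{ and }\delta_j=\frac1{20u_j\sqrt n}\le\frac1{20}.$$
Write $w^-$ for $w$ without its last letter. Let $Y$ be the index for which
$$\ell_*(v,Y)=1-\sum_{j\text{ good at }x}\epsilon_j\sum_{|w|=j}w_j\,\zeta_{w^-}\,T_{x,w}(v).$$
The right-hand side is $1$-Lipschitz by the previous paragraph. It has values in $[0,2]$ and rational nodes and node values, so this index exists.

The product $\rho=\epsilon_j\delta_j=\eta a/(20\sqrt n)$ does not depend on $j$. The conditional risk is
$$R_x(v)=1-\rho\sum_{j\text{ good at }x}\ \sum_{|w|=j}w_j\,\omega_{I_j(x),w^-}\,T_{x,w}(v)\ \ge\ 1-\rho G(x).\tag{6.6}$$
Define $w_j^*(x)=\omega_{I_j(x),(w_1^*(x),\dots,w_{j-1}^*(x))}$ recursively, and put $h^*=\sum_{j\le M}w_j^*b_j$. Each $w_j^*$ is constant on cubes of level $j$, so $h^*\in\mathcal C^s(\mathcal X,\mathcal K)$ by (6.4).

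If $|v-h^*(x)|\le\epsilon_M/2$, then $v$ lies in all the plateaus along $w^*(x)$, and equality holds in (6.6). Hence $h^*$ is a target. For all other $v$, the conditional excess risk is at most $2\rho M$. For large $n$, this is at most $K_0(\epsilon_M/2)^\kappa$, because $u_M^\kappa\ge n^{-1/4}$. Thus (A4) holds.

**Step 4: The Bayes risk.** Give $\omega$ the uniform prior. Reveal to the estimator all the signs $\zeta_{i,w}$ drawn for each observation $i$, which can only help it.

For a cube $I$ of level $j$ and $|w|=j-1$, let $n_I$ count the design points in $I$, and put $\Sigma_{I,w}=\sum_{i:X_i\in I}\zeta_{i,w}$. The likelihood factorizes over $(I,w)$. The posterior mean of $\omega_{I,w}$ therefore satisfies
$$\overline\omega_{I,w}=\tanh(\Sigma_{I,w}\operatorname{artanh}\delta_j),\qquad|\overline\omega_{I,w}|\le2\delta_j|\Sigma_{I,w}|.$$
The risk (6.6) is affine in $\omega$, and its nonzero terms lie on one branch. For any estimator, it follows that
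$$\mathbb E\,R_x(\widehat h(x))\ge1-\rho\,\mathbb E\,\Xi(x),\qquad\Xi(x)=\max_{w\in\{-1,1\}^M}\sum_{j\le M}2\delta_j\big|\Sigma_{I_j(x),(w_1,\dots,w_{j-1})}\big|.$$

Condition on $\omega$ and the design, and put $V=\sum_j\delta_j^2n_{I_j(x)}$. The means of the sums $\Sigma$ contribute at most $2V$ to $\Xi(x)$. After centering, write each absolute value as a maximum over a sign. What remains is twice a maximum of at most $4^M$ centered sub-Gaussian variables with variance proxy $V$. The conditional mean of $\Xi(x)$ is thus at most $2V+2\sqrt{2VM\log4}$.

Since $\mathbb EV=\sum_j\delta_j^2nu_j^2=M/400$, Jensen's inequality gives $\mathbb E\,\Xi(x)\le M/4$. With (6.5), we conclude that
$$\mathbb E\,\mathcal E(\widehat h)\ge\rho\Big(\frac M2-\frac M4\Big)\asymp\frac{\log n}{\sqrt n}.\qquad∎$$

### 6.4 Proof of Theorem 5.1

Apply Lemma 6.3 with $a_j=F2^{-j}$. For $\mathcal A_j$, take the union over $S$ of the sets in (F4), truncated at $\pm a_j$. Give each function the weight $\Gamma_j=(C+2)(S+1)\Lambda$, where $C$ is the constant in (F4) and $S$ is the first index at which the function appears. These weights satisfy the required summability.

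Replacing every $h_j$ by its approximation changes $U_n$ by at most $2(M+1)/n$. Hence, simultaneously for all networks allowed in (3.2),
$$U_n\Big(\sum_jh_j\Big)\le C_0F\sqrt{\frac\Lambda{n_e}}\sum_j2^{-j}\sqrt{S(h_j)}+\Delta',\qquad\mathbb E\Delta'\le CF\sqrt{\frac\Lambda{n_e}}.\tag{6.7}$$
For either penalized estimator $\bar h$ and any fixed competitor $h$,
$$\mathcal E(\bar h)+\mathrm{pen}(\bar h)\le\mathcal E(h)+\mathrm{pen}(h)+U_n(\bar h)-U_n(h).$$
Since $S\le\Pi$ and $\mathbb EU_n(h)=0$, inequality (6.7) gives (5.2). For (5.1), use (6.7) with $h_j=0$ for $j\ge1$, together with
$$C_0F\sqrt{S\Lambda/n_e}\le\frac{\lambda S}2+\frac{C_0^2F^2\Lambda}{2n_e\lambda}.\qquad∎$$

### 6.5 Proof of Corollary 5.2

1. Apply (F3) with $\varepsilon=r_{n_e}^{1/\kappa}$, so that $\varepsilon^{-p}=n_er_{n_e}^2$. The resulting network has excess risk $O(r_{n_e})$ by (A4), and penalty $O(r_{n_e}\log^2n)$. Insert it in (5.1), where $\Lambda\asymp\log^2n$.

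2. Let $\varepsilon=\psi_{n_e}^{1/\kappa}$, and let $j_*$ be the first index with $F2^{-j_*}\le\varepsilon$. Then $\varepsilon^{-p}\lesssim n$, and $j_*\le M$ for large $n$. For $j\le j_*$, let $f_j$ be given by (F3) at accuracy $\min\{1/2,F2^{-j}/3\}$.

   Set $h_0=f_0$, $h_j=f_j-f_{j-1}$ for $1\le j\le j_*$, and $h_j=0$ afterwards. Realize each difference by placing the two networks in parallel, with identity layers to equalize their depths. Then $h_j\in\mathcal H(L,N,B,F2^{-j})$ and $\Pi(h_j)\lesssim2^{jp}\log n$. Since $\Lambda\asymp\log^3n$, inequality (5.2) gives
$$\mathbb E\,\mathcal E(\widetilde h_n)\lesssim\varepsilon^\kappa+\frac{\log^2n}{\sqrt{n_e}}\sum_{j\le j_*}2^{j(p/2-1)}.$$
   The sum is bounded as in (6.1). ∎

### 6.6 Proof of Theorem 5.3

**Step 1: A network that stores a table.** Let $m\ge2$ with $4m\le N$. Put $D=m^2$ and $x_k=(k/D,0,\dots,0)$ for $0\le k<D$. We claim that every binary pattern on these points is realized by some $T\in\mathcal H(L,N,B,F)$ with $\Pi(T)\le CD$.

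Write $k=im+j$ with $0\le i,j<m$, and let $a_{ij}$ be the pattern. Let $z$ be $D$ times the first input coordinate. The first hidden layer contains $\sigma(z)$ and the neurons needed to form
$$s_u=\sigma(z-um+1)-\sigma(z-um),\qquad1\le u<m.$$
At $x_k$ we have $s_u=\mathbf 1\{i\ge u\}$. Hence
$$j=z-m\sum_us_u\qquad\text{and}\qquad a_{iv}=a_{0v}+\sum_u(a_{uv}-a_{u-1,v})s_u$$
are affine functions of the first layer.

For $a\in\{0,1\}$ and an integer $l$, put $\Phi(a,l)=\sigma(a+l)-\sigma(l)=a\mathbf 1\{l\ge0\}$. A second layer of $4m$ neurons then gives
$$a_{ij}=\sum_{v=0}^{m-1}\big[\Phi(a_{iv},j-v)-\Phi(a_{iv},j-v-1)\big].$$
Two more layers truncate the result to $[0,1]$ and store it in one neuron.

All parameters so far are bounded by $m^2$. Rescaling the neurons of layer $l$ by $m^{-2l}$ makes them bounded by $1$, and multiplies the stored value by $m^{-8}$. Eight fully connected layers of $m$ neurons with unit weights, followed by a sum, restore this factor. The depth is $12$ and there are $O(m^2)$ parameters, as claimed.

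**Step 2: Proof of part 1.** Take $m=\lfloor c\sqrt n\varrho_n\rfloor$ with $c$ small. Then $m\ge2$, $4m\le N$ and $D\le n$. Moreover, every table satisfies $\lambda\Pi(T)\le\frac1{48}\sqrt{D/n}$. Put
$$\delta=\min\{K_0,1/(96F)\}\sqrt{D/n},\qquad A=F+\varepsilon_0+2.$$
Let $X$ be uniform on the points $x_k$. Independently, let $Y=\pm A$ with probability $(1-\delta)/2$ each. With the remaining probability $\delta$, let $Y=FZ$ for the absolute loss and $Y=0$ for the Huber loss.

By symmetry and convexity, $h^*=0$. For $|v|\le A-1$, the contributions of the atoms $\pm A$ to the conditional excess risk cancel. This excess risk is at most $\delta|v|^\kappa$, so (A4) holds. For $|v|\le F$, it is at least $c\delta|v|^\kappa$.

Put $\Sigma_k=\sum_i\operatorname{sign}(Y_i)\mathbf 1\{|Y_i|=A,\ X_i=x_k\}$. For $\|h\|_\infty\le F$,
$$\Big|\widehat R_n(0)-\widehat R_n(h)-\frac1n\sum_kh(x_k)\Sigma_k\Big|\le\frac Fn\#\{i:|Y_i|<A\},$$
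and the right-hand side has mean $F\delta$.

Each $\Sigma_k$ is symmetric, with $n/(2D)\le\mathbb E\Sigma_k^2\le n/D$ and $\mathbb E\Sigma_k^4\le4(n/D)^2$. Hölder's inequality gives $\mathbb E(\Sigma_k)_+\ge\frac1{12}\sqrt{n/D}$. Compare $\widehat h_n$ in (3.1) with the table $T(x_k)=\mathbf 1\{\Sigma_k>0\}$. We obtain
$$\frac1n\,\mathbb E\sum_k\widehat h_n(x_k)\Sigma_k\ge\Big(\frac1{12}-\frac1{48}\Big)\sqrt{\frac Dn}-2F\delta\ge\frac1{24}\sqrt{\frac Dn}.$$
By the Cauchy–Schwarz inequality, the left-hand side is at most $\sqrt{D/n}\,(\mathbb E\int\widehat h_n^2\,dP_X)^{1/2}$. Thus $\mathbb E\int|\widehat h_n|\,dP_X\ge1/(576F)$. Jensen's inequality now gives
$$\mathbb E\,\mathcal E(\widehat h_n)\ge c\delta(576F)^{-\kappa}\gtrsim\varrho_n.$$

**Step 3: A target that sparse networks miss.** Now take the points of (F2) with $D\asymp nr_n^2$, so that $b^\kappa\asymp r_n$. Under $P_\omega$, let $X$ be uniform on these points. Use the conditional laws of Lemma 6.1 with $\delta=c_0b^{\kappa-1}$. Then $P_\omega\in\mathcal P(\ell,\mathcal G)$ and $\mathcal E(0)\lesssim r_n$.

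Let $S_0=\lfloor c_2D/\log^2n\rfloor$ with $c_2$ small. Since $\Lambda\lesssim\log^2n$, (F4) shows that the networks with $S(h)\le S_0$ lie within $1/n\le b/4$ of fewer than $e^{D/8}$ functions $f$. Each such $f$ defines a pattern $(\mathbf 1\{f(x_k)>b/2\})_k$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{0,1\}^D$. Some $\omega$ is therefore at distance more than $D/4$ from all these patterns. For this $\omega$, every network with $S(h)\le S_0$ satisfies $|h(x_k)-\omega_kb|\ge b/4$ at more than $D/4$ points. By Lemma 6.1(b), under $P_\omega$,
$$S(h)\le S_0\quad\Longrightarrow\quad\mathcal E(h)\ge c_0c_1b^\kappa/4\gtrsim r_n.\tag{6.8}$$

**Step 4: Proof of part 2.** Put $\lambda_0=C_2\log^2n/(nr_n)$, where $C_2\ge1$ is a large constant.

*Case 1: $\lambda\ge\lambda_0$.* Under $P_\omega$, inequality (5.1) with $h=0$ gives $\lambda\,\mathbb ES(\widehat h_n)\le Cr_n$, where $C$ does not depend on $C_2$. For large $C_2$, this implies $\mathbb ES(\widehat h_n)\le S_0/2$. Markov's inequality and (6.8) give $\mathbb E\,\mathcal E(\widehat h_n)\gtrsim r_n$.

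*Case 2: $N\le\sqrt n\,r_n/\log^2n$.* Every network has $O(LN^2)=O(D/\log^3n)$ parameters, which is at most $S_0$ for large $n$. So (6.8) applies to $\widehat h_n$.

*Case 3: neither condition holds.* Then $\varrho_n\ge r_n/(C_2\log^2n)$, and $\sqrt n\varrho_n\to\infty$. Part 1 completes the proof. ∎
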